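# Recognizing Conflicts in Generic Preferences over Sets of Distinct Objects

Claude

*Autonomous unpublished manuscript*

## Abstract

A generic preference specification lists desirable properties of a set before the available items are known. Binshtok, Brafman, Domshlak and Shimony observed that search for an optimal subset can be slowed by inherent conflicts among such properties, and suggested recognizing these conflicts off-line. We determine the complexity of this task when items are distinguished by their attribute values or, more generally, when a bounded number of items may share all their values. Deciding whether a list of properties can be satisfied is $\mathrm{NP}^{\mathrm{PP}}$-complete. This holds even if the attributes are two-valued and each property merely prescribes, in binary notation, how many items have one attribute. Thus, unless the polynomial hierarchy collapses, complete off-line conflict recognition is harder than the selection problem it is meant to speed up. It follows that recognizing degree sequences of simple non-uniform hypergraphs, known to be NP-hard, is $\mathrm{NP}^{\mathrm{PP}}$-complete. So is itemset frequency satisfiability with a given number of transactions and bounded duplicates, which was known to be PP-hard and in PSPACE.

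## 1. Introduction

Preferences over sets often have to be stated before the candidates are known. The organizers of a film festival, for instance, can say how many comedies and how many recent films they want before anything has been submitted. Binshtok, Brafman, Domshlak and Shimony (2009) developed a formalism for such *generic* preferences. The user defines set properties by counting items with given attribute values, and ranks combinations of these properties with a TCP-net or a GAI value function. When the items arrive, an optimal subset is found by searching a tree of constraint satisfaction problems (CSPs), one for each combination of property values.

This search is fast when it seldom backtracks. Its authors report that on large databases, backtracking often reflects a conflict among the properties themselves, and they propose recognizing such conflicts off-line as a direction for improvement. They use this idea in their tractable class with a single attribute. It is attractive in general, because one specification serves many databases, and a conflict found once can be pruned in all of them.

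In this work we ask how far the idea can be taken. The answer depends on an assumption with which the formalism is introduced, namely that different items are told apart by their attribute values. Suppose films have three yes/no attributes, Comedy, Color and Recent, and we want four comedies but at most one recent film. These wishes concern different attributes, yet they conflict. There are only four kinds of comedy, and two of them are recent.

We show that conflicts of this kind are very hard to recognize. Let $\rho$ bound the number of items that agree on all attributes. For every fixed $\rho\ge1$, it is $\mathrm{NP}^{\mathrm{PP}}$-hard to decide whether some set satisfies a given list of properties. The simplest properties suffice if constants are written in binary (Theorem 1). If counts may be compared with each other and formulas may have one connective, the constants 0 and 1 suffice (Theorem 2). In contrast, selecting an optimal subset of an explicitly listed database takes only polynomially many calls to an NP oracle.

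We also show that the lower bound is exact. For every finite $\rho$, the problem is in $\mathrm{NP}^{\mathrm{PP}}$ for arbitrary count properties and comparisons (Theorem 3). This is not evident, because every satisfying set may be exponentially large.

## 2. Specifying Conflicts

We first recall the property language of Binshtok et al. (2009), and then the facts from complexity theory that we need.

### 2.1 From Set Properties to Inherent Conflicts

We are given attributes with explicitly listed finite domains. The *description* of an item is the tuple of its attribute values. For a propositional formula $\varphi$ over atoms $X=x$, we write $|\varphi|$ for the number of items in the set under consideration that satisfy $\varphi$. A *set property* has one of the forms

$$\langle|\varphi|\ \mathrm{REL}\ c\rangle,\qquad\langle|\varphi|\ \mathrm{REL}\ |\psi|\rangle,$$

where $\mathrm{REL}\in\{=,\ne,<,\le,>,\ge\}$ and $c$ is a non-negative integer written in binary. These properties are closed under negation, so each node in the tree of CSPs corresponds to a list of properties. Following Binshtok et al., we let $d$ be the largest domain size and $k$ the largest number of connectives in a formula.

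A set of items is *$\rho$-bounded* if no description occurs in it more than $\rho$ times. We identify it with a multiset of descriptions.

> **Off-line consistency ($\mathcal{OC}$).** Given attributes, an integer $\rho\ge1$ and a list of set properties, decide whether some $\rho$-bounded set satisfies them all.

If no such set exists, the list is an *inherent conflict*. A node in the tree of CSPs is unsatisfiable on every $\rho$-bounded database exactly when its list is an inherent conflict.

The case $\rho=1$ expresses that attribute values distinguish items. Binshtok et al. also consider repeated descriptions in their complexity analysis, and so we keep $\rho$ as a parameter. In our festival example, $\langle|\text{Comedy}|=4\rangle$ and $\langle|\text{Recent}|\le1\rangle$ conflict for $\rho=1$, but not for $\rho=2$.

### 2.2 Counting Classes

The class $\mathrm{NP}^{\mathrm{PP}}$ consists of the problems solvable in nondeterministic polynomial time with an oracle for PP or, equivalently, an oracle that counts satisfying assignments. Hardness always refers to polynomial-time many-one reductions. We use two known results.

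- The problem E-MAJSAT is $\mathrm{NP}^{\mathrm{PP}}$-complete (Littman, Goldsmith, & Mundhenk, 1998). It asks, for a Boolean formula $\Phi_0(y,z)$, whether there is an assignment $y$ for which more than half of the assignments $z$ satisfy $\Phi_0$.
- The polynomial hierarchy satisfies $\mathrm{PH}\subseteq\mathrm{PP}^{\mathrm{PH}}\subseteq\mathrm{P}^{\mathrm{PP}}$ (Toda, 1991). In particular, suppose a polynomial-time algorithm uses an NP oracle. By binary search, the number of strings of a given length that it accepts can be computed in polynomial time with a PP oracle.

## 3. Hard Classes

We begin with the class $d=2$, $k=0$, for which Theorem 1 of Binshtok et al. shows subset selection to be NP-hard. That proof encodes a hard instance in the database. Off-line there is no database, and atomic formulas have no logical structure. The whole instance must therefore be encoded in one number per attribute.

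### 3.1 Atomic Properties

**Theorem 1.** *For every fixed $\rho\ge1$, $\mathcal{OC}$ is $\mathrm{NP}^{\mathrm{PP}}$-hard even if all attributes have domain $\{0,1\}$ and the list consists of one property $\langle|X=1|=c_X\rangle$ for each attribute $X$, with $c_X$ in binary (so that $d=2$ and $k=0$).*

*Proof.* We reduce from E-MAJSAT through an intermediate problem. A *counting system* consists of Boolean circuits $f_1,\dots,f_r$ on $\{0,1\}^n$, an integer $s$, and integers $c_1,\dots,c_r\in[0,s]$. A *solution* is a $\rho$-bounded multiset of exactly $s$ strings in which, for each $t$, exactly $c_t$ strings satisfy $f_t$.

**Lemma 1.** *E-MAJSAT reduces to the solvability of counting systems.*

*Proof.* Let $\Phi_0(y,z)$ be given, where $z$ has $q\ge1$ bits, and read $z$ as an integer. For all integers $z\ge0$, define $\Phi(y,z)$ to be true when

$$\big(z<2^q\text{ and }\Phi_0(y,z)\big)\quad\text{or}\quad 2^q\le z<2^q+2^{q-1}-1 .$$

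The second case adds $2^{q-1}-1$ values of $z$. Hence the instance is positive if and only if some $y$ has at least $2^q$ values of $z$ satisfying $\Phi$.

Put $H=q+2+\lceil\log_2\rho\rceil$ and $s=2^H$. A string encodes a triple $(\text{level},y,z)$ with $0\le z<2^H$. We impose the following counts.

1. One string has level 0, and $2^{j-1}$ strings have level $j$, for $1\le j\le H$.
2. For $1\le j\le H$ and each bit $y_i$, exactly $2^{j-1}$ strings satisfy
$$(\text{level}<j\ \wedge\ y_i=1)\ \vee\ (\text{level}=j\ \wedge\ y_i=0).$$
3. Exactly $\rho2^q$ strings have level $H$ and satisfy $\Phi(y,z)$.

Consider a solution. Condition 1 accounts for all its strings. We claim that they all carry the same $y$. Suppose this holds for the $2^{j-1}$ strings below level $j$. If their bit $y_i$ is 1, they use up the count in condition 2, and no string of level $j$ has $y_i=0$. If their bit is 0, they contribute nothing, and every string of level $j$ has $y_i=0$. The claim follows by induction. By condition 3 and $\rho$-boundedness, this common $y$ has at least $2^q$ satisfying values of $z$.

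Conversely, given such a $y$, use it in every string. At level $H$ take $\rho$ copies of each of $2^q$ satisfying values of $z$. This is at most $2^{H-1}$ strings. Complete the level with distinct values $z\ge2^{H-1}$, none of which satisfies $\Phi$. Fill each lower level with distinct values of $z$. All three conditions hold. $\square$

We may assume that each $f_t$ depends on at most three bits. To arrange this, use gates of fan-in at most two and extend the strings by one bit per gate. For each gate, require that zero strings violate it, and impose the counts $c_t$ on the output bits. Every original string has exactly one correct extension, so multiplicities are preserved.

We now introduce the attributes. There is a difficulty here: we must prescribe the count of *every* attribute, but we do not know how many strings in a solution have a given bit set. We overcome it by pairing each string with a complementary one.

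The attributes include $e$, the *inputs* $g,u_1,\dots,u_n$, and a partner $u'$ for each input $u$. The remaining attributes are outputs of adders. A *literal* is an attribute $w$ or its negation, and we represent the negation by the linear form $e-w$. A *full adder* takes three literals and produces two new attributes, the carry $\alpha$ and the sum bit $\beta$.

When $e=g=1$, the carry of $(\ell_1,\ell_2,g)$ is $\ell_1\vee\ell_2$, and the carry of $(\ell_1,\ell_2,\neg g)$ is $\ell_1\wedge\ell_2$. For each $t$ we can thus build a separate circuit of boundedly many full adders, with an output literal $\lambda_t$ that equals $f_t(u_1,\dots,u_n)$ when $e=g=1$. This circuit reads $g$ and at most three other inputs. Finally, for each $t$ we add two attributes $\alpha_t$ and $\beta_t$.

Let $a$ be the number of attributes. Let $L_1,\dots,L_p$ be the following linear forms, in this order:

- (a) $u+u'-e$, for each input $u$, including $g$;
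- (b) $\ell_1+\ell_2+\ell_3-2\alpha-\beta$, for each full adder, in topological order;
- (c) $\lambda_t+g-2\alpha_t-\beta_t$, for each $t$.

Let $Z\subseteq\{0,1\}^a$ be the set of descriptions on which all these forms vanish. If $e=0$, the forms successively force every attribute to be 0. If $e=1$, each assignment to the inputs extends to exactly one member of $Z$. In that member all adders are evaluated correctly, and $\alpha_t=\lambda_t\wedge g$.

Define $b\in\mathbb Z^a$ by

$$b_e=2s,\qquad b_{\alpha_t}=c_t,\qquad b_{\beta_t}=2s-2c_t,\qquad b_w=s\ \text{ for every other attribute }w .$$

Every literal used in the forms has value $s$ at $b$. Hence $L_j(b)=0$ for all $j$.

**Lemma 2.** *The counting system is solvable if and only if some $\rho$-bounded multiset of members of $Z$ has sum $b$.*

*Proof.* Given a solution, replace each string $x$ by two members of $Z$ with $e=1$. The first has $g=1$ and $(u_1,\dots,u_n)=x$. The second has all these inputs complemented. The resulting multiset is $\rho$-bounded and has $2s$ members.

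Complementing the three inputs of a full adder complements both its outputs. So the two members of a pair are complementary in every attribute other than $e$, the $\alpha_t$ and the $\beta_t$, and every such attribute has total $s$. The attribute $\alpha_t$ equals $f_t(x)$ in the first member and 0 in the second, so its total is $c_t$. Form (c) then gives the total $2s-2c_t$ for $\beta_t$.

Conversely, take a $\rho$-bounded multiset in $Z$ with sum $b$. Exactly $s$ members have $g=1$. Each is determined by its string $(u_1,\dots,u_n)$, so these strings form a $\rho$-bounded multiset. The attribute $\alpha_t$ equals $f_t$ on these members and 0 on all others. Hence exactly $c_t$ of the strings satisfy $f_t$. $\square$

Atomic properties cannot say directly that the items lie in $Z$. Instead, we make them determine the selection outside $Z$ completely, by a device of Deza, Levin, Meesum and Onn (2018). Let $\Pi$ be the set of $x\in\{0,1\}^a\setminus Z$ for which the first nonzero number among $L_1(x),\dots,L_p(x)$ is positive. Put $D=\sum_{x\in\Pi}x$.

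**Lemma 3.** *A $\rho$-bounded multiset in $\{0,1\}^a$ has sum $\rho D+b$ if and only if it consists of $\rho$ copies of each member of $\Pi$ together with a multiset in $Z$ of sum $b$.*

*Proof.* The "if" direction is immediate. For the other, let $L=\sum_j8^{p-j}L_j$. Since $|L_j(x)|\le6$ on $\{0,1\}^a$, the form $L$ is positive on $\Pi$, zero on $Z$, and negative elsewhere. The sum of $L$ over a $\rho$-bounded multiset is therefore at most $\rho L(D)$. Equality requires $\rho$ copies of each member of $\Pi$ and no member outside $\Pi\cup Z$. A multiset with sum $\rho D+b$ attains equality, because $L(b)=0$. Its members in $Z$ then sum to $b$. $\square$

As a small illustration, take $\rho=1$, three attributes, and the single form $x_1-x_2$. Then $\Pi=\{100,101\}$ and $D=(2,0,1)$. For $b=(1,1,0)$ we prescribe the counts $(3,1,1)$. These force us to select $100$ and $101$, and to choose the remaining items among those with $x_1=x_2$.

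For arbitrary forms, computing $D$ is itself a hard counting problem. Our forms were chosen to make it easy.

**Lemma 4.** *$D$ and $|\Pi|$ can be computed in polynomial time.*

*Proof.* For $\varepsilon\in\{0,1\}$, let $Y_{j,\varepsilon}$ be the set of descriptions with $e=\varepsilon$ on which $L_1,\dots,L_{j-1}$ vanish. Writing $[\cdot]$ for the indicator of a condition, we have

$$D_w=\sum_{j=1}^p\ \sum_{\varepsilon\in\{0,1\}}\ \sum_{x\in Y_{j,\varepsilon}}[L_j(x)>0]\,x_w .$$

In $Y_{j,0}$, the attributes occurring in the first $j-1$ forms are 0, and all others except $e$ are free. In $Y_{j,1}$, the free attributes are the inputs, together with the partners and outputs introduced by $L_j,\dots,L_p$. Every other attribute is a known function of at most four inputs.

Each $L_j$ involves at most six attributes. In both cases, then, the summand depends on boundedly many free attributes. We evaluate the inner sum by enumerating their values and multiplying by a power of two. Omitting the factor $x_w$ gives $|\Pi|$. $\square$

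The reduction outputs the property $\langle|w=1|=\rho D_w+b_w\rangle$ for each attribute $w$. It runs in polynomial time by Lemma 4 and is correct by Lemmas 1–3. This proves Theorem 1. $\square$

### 3.2 Properties with Small Constants

The constants in Theorem 1 are exponentially large. Forbidding large constants does not help, as long as counts can be compared and formulas can have one connective.

**Theorem 2.** *For every fixed $\rho\ge1$, $\mathcal{OC}$ is $\mathrm{NP}^{\mathrm{PP}}$-hard even if $d=2$, $k=1$, and every property has the form $\langle|\varphi|=0\rangle$, $\langle|\varphi|=1\rangle$ or $\langle|\varphi|=|\psi|\rangle$.*

*Proof.* We start with one attribute for each bit of the strings in Lemma 1. Any circuit on these bits can be written with gates $G=\ell\wedge\ell'$, where $\ell$ and $\ell'$ are literals. For each gate, introduce an attribute $G$ and the properties

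$$\langle|G=1\wedge\neg\ell|=0\rangle,\qquad\langle|G=1\wedge\neg\ell'|=0\rangle,\qquad\langle|G=1|=|\ell\wedge\ell'|\rangle .$$

Every literal is an atom $X=0$ or $X=1$, so each formula has at most one connective. The three properties hold exactly when every selected item evaluates the gate correctly. Thus the value of any circuit can be made available as an atom, without affecting multiplicities.

It remains to state the three conditions of Lemma 1. For condition 1, require $|\text{level}>H|=0$, $|\text{level}=0|=1$, and $|\text{level}=j|=|\text{level}<j|$ for $1\le j\le H$. In condition 2, replace the constant $2^{j-1}$ by $|\text{level}=j|$. For condition 3, write $\rho2^q=\sum_{j\in B}2^{j-1}$ with $B\subseteq\{1,\dots,H\}$, and replace the constant by $|\text{level}\in B|$. $\square$

Neither theorem contains the other. Theorem 1 uses no connectives or comparisons, while Theorem 2 uses no large constants.

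## 4. A Matching Upper Bound

A satisfying set may be too large to guess item by item. We show that it can be replaced by a set with exactly the same counts whose members are recognized by a short program.

**Theorem 3.** *$\mathcal{OC}$ is in $\mathrm{NP}^{\mathrm{PP}}$ for all the set properties of Section 2.1, even when the finite bound $\rho$ is part of the input and is written in binary.*

*Proof.* Form a universe $U$ with $\rho$ items of each description. Encode its members as non-negative integers below $2^n$, where $n$ is polynomial in the input length. Let $\varphi_1,\dots,\varphi_r$ be the formulas occurring in the properties, and let $v_i\in\{0,1\}^r$ record which of them item $i$ satisfies. For a vector $x$ indexed by a subset of $U$, write $Vx=\sum_ix_iv_i$. The properties of a set with indicator vector $x$ depend only on $Vx$.

By a *rule* we mean a program that receives $(i,v_i)$, may call an NP oracle, and has size and running time polynomial in $n$ and $r$. The polynomials below do not depend on the instance. The main step is the following statement.

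**Proposition 1.** *For every $x^*\in\{0,1\}^U$, some rule computes the entries of a vector $x\in\{0,1\}^U$ with $Vx=Vx^*$.*

We need three lemmas. Put $N=8r^2$, so that $2^N>(2N+1)^r$. For $I\subseteq U$, let

$$\Sigma_\ell(I)=\{Vz: z\in\mathbb Z^I,\ \|z\|_1\le\ell\}.$$

Call $I'\subseteq I$ a *drop* of $I$ if $v_i\notin\Sigma_{2N}(I')$ for some $i\in I$.

**Lemma 5.** *There is no chain $I_0\supseteq I_1\supseteq\dots\supseteq I_N$ in which each set is a drop of the preceding one.*

*Proof.* Suppose $i\in I$ witnesses that $I'$ is a drop of $I$. For $\ell\le N$, the sets $\Sigma_\ell(I')$ and $v_i+\Sigma_\ell(I')$ are disjoint, and both lie in $\Sigma_{\ell+1}(I)$. A chain of $N$ drops would therefore give $|\Sigma_N(I_0)|\ge2^N$. But $\Sigma_N(I_0)$ consists of integer points of $[-N,N]^r$, of which there are fewer than $2^N$. $\square$

The next lemma rounds a fractional selection with a small error.

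**Lemma 6.** *Let $R\subseteq U$. Let $C$ be a matrix with at most $N$ rows, entries in $\{0,\pm1\}$, and columns $c_i$ for $i\in R$. For every $\tilde x\in[0,1]^R$ there are an integer polynomial $P$ and a rational vector $\lambda$, both of encoding length polynomial in $n$ and $N$, such that $\hat x_i=[P(i)>\lambda\cdot c_i]$ satisfies $\|C\hat x-C\tilde x\|_\infty\le N$.*

*Proof.* The set $R$ has at most $M=2^{n(N+1)}$ subsets of size $N+1$. For each, fix a nonzero vector $z$ supported on it with $Cz=0$. For polynomials $P$ of degree at most $N$, the sum $\sum_iz_iP(i)$ is a linear form in the coefficients of $P$. This form is nonzero, since a Vandermonde matrix is nonsingular.

If the coefficients are chosen independently and uniformly from $\{0,\dots,M\}$, each form vanishes with probability at most $1/(M+1)$. So we can fix $P$ for which none vanishes. Then, for every $\lambda$, at most $N$ indices satisfy $P(i)=\lambda\cdot c_i$.

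Let $x$ maximize $\sum_iP(i)x_i$ subject to $Cx=C\tilde x$ and $x\in[0,1]^R$. By complementary slackness, some $\lambda$ satisfies

$$P(i)\ge\lambda\cdot c_i\ \text{ whenever }x_i>0,\qquad P(i)\le\lambda\cdot c_i\ \text{ whenever }x_i<1 .$$

These inequalities have at most $N$ unknowns and coefficients of polynomial length. Cramer's rule, applied to a minimal face of their solution set, gives a solution $\lambda$ of polynomial length. For this $\lambda$, the vectors $\hat x$ and $x$ agree except at the at most $N$ indices where equality holds. $\square$

The third lemma says that we can either repair the rounding error or describe $x^*$ on enough items to obtain a drop.

**Lemma 7.** *For every $I\subseteq U$ and $x^*\in\{0,1\}^I$, at least one of the following holds.*

*(A) There are a drop $I'$ of $I$ and a rule that, for $i\in I$, decides whether $i\in I'$ and outputs $x_i^*$ if it is not.*

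*(B) Some rule computes a vector $x\in\{0,1\}^I$ with $Vx=Vx^*$.*

*Proof.* Call $T\subseteq U$ *dissociated* if $Vz\ne0$ for every nonzero $z\in\{0,\pm1\}^T$. The subset sums of such a set are distinct, so $|T|<N$ by the choice of $N$. If $T$ is a maximal dissociated subset of a set $Y$, then every $v_i$ with $i\in Y$ equals $Vz$ for some $z\in\{0,\pm1\}^T$.

Fix a maximal dissociated subset $J$ of $I$. For $i\in I$, let $c_i$ be the lexicographically first vector in $\{0,\pm1\}^J$ with $Vc_i=v_i$. A rule that stores the vectors $v_j$ for $j\in J$ can compute $c_i$ using its oracle. Let $C$ be the matrix with columns $c_i$. Then $V(Cx)=Vx$ for all $x\in\mathbb R^I$.

*Reserving items for repairs.* Put $\kappa=2N^2+2N$ and $K=4\kappa N^3$. Remove $4\kappa N^2$ sets from $I$ in succession, each a maximal dissociated subset of what remains. Some may be empty. Let $W$ be their union and $R=I\setminus W$, so that $|W|\le K$. If $R$ is a drop of $I$, we obtain (A) by listing $W$ and the values of $x^*$ on it.

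Otherwise, each $v_j$ with $j\in J$ is a signed sum of at most $2N$ vectors $v_i$ with $i\in R$, repetitions allowed. Each term is a $\{0,\pm1\}$-combination of the vectors of any one removed set. We use a fresh removed set for each term, and repeat this $2\kappa$ times for each $j$. This requires at most $4\kappa N^2$ sets. For each $j$ we get $2\kappa$ vectors $z\in\{0,\pm1\}^W$ with $Vz=v_j$, and the supports of all these vectors are pairwise disjoint.

Choose $x^0\in\{0,1\}^W$ so that, for each $j$, half of its vectors can be added to $x^0$ and the other half subtracted without leaving $\{0,1\}^W$. Disjointness makes this possible, and allows any of these changes to be made together. Consequently,

$$\text{for every }y\in\mathbb Z^J\text{ with }\|y\|_\infty\le\kappa,\text{ some }x'\in\{0,1\}^W\text{ has }Vx'=Vx^0+Vy.\tag{1}$$

Call $z\in\mathbb Z^I$ a *short relation* if $Vz=0$ and $\|z\|_1\le2N+1$. Let $F$ be the real span of the short relations, and let

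$$Q=\{x\in[0,1]^I: x\text{ agrees with }x^0\text{ on }W\}.$$

*Case 1: $Q$ does not meet $x^*+F$.* By separation, there is a vector $f$ orthogonal to $F$ with $f\cdot x<f\cdot x^*$ for all $x\in Q$. Scale it so that $\|f\|_\infty=1$. Taking the point of $Q$ with $x_i=[f_i>0]$ on $R$ gives

$$\sum_{i\in R}|f_i|\cdot\big|x_i^*-[f_i>0]\big|\ <\ \sum_{i\in W}f_i(x_i^*-x_i^0)\ \le\ K.\tag{2}$$

The equation $v_i=Vc_i$ gives a short relation. So $f_i=f_J\cdot c_i$, where $f_J$ is the restriction of $f$ to $J$. Round the entries of $f_J$ to the nearest multiples of $1/(8N^2)$, obtaining $h$. Then $|h\cdot c_i-f_i|\le1/(8N)$ for all $i$. Define

$$I'=\{i\in R: |h\cdot c_i|<1/(4N)\}.$$

For $i\in R\setminus I'$, the number $f_i$ has the sign of $h\cdot c_i$ and absolute value at least $1/(8N)$. By (2), the equality $x_i^*=[h\cdot c_i>0]$ holds on $R\setminus I'$ with at most $8NK$ exceptions. A rule can store $h$, these exceptions, and $W$ with the values of $x^*$ on it.

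It remains to check that $I'$ is a drop. On $I'$ we have $|f_i|<3/(8N)$. Choose $i_0$ with $|f_{i_0}|=1$. If $v_{i_0}$ belonged to $\Sigma_{2N}(I')$, the resulting short relation would give $1\le2N\cdot3/(8N)$, which is false. Thus (A) holds.

*Case 2: some $\tilde x\in Q$ lies in $x^*+F$.* The vector $C(\tilde x-x^*)$ has fewer than $N$ coordinates. It can therefore be written as $\sum_t\theta_tCz_t$, with real $\theta_t$ and at most $N$ short relations $z_t$. Put

$$w=Cx^*+\sum_t\lfloor\theta_t\rfloor Cz_t\ \in\ \mathbb Z^J .$$

Then $Vw=Vx^*$ and $\|w-C\tilde x\|_\infty\le N(2N+1)$.

Apply Lemma 6 to the restriction of $\tilde x$ to $R$, and extend the resulting $\hat x$ by $x^0$ on $W$. The integer vector $y=w-C\hat x$ satisfies

$$\|y\|_\infty\le N(2N+1)+N=\kappa .$$

By (1), we can change $\hat x$ on $W$ to obtain $x\in\{0,1\}^I$ with

$$Vx=V\hat x+Vy=Vw=Vx^*.$$

A rule computes $x$ from $P$, $\lambda$ and the list of its values on $W$. Thus (B) holds. $\square$

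To prove Proposition 1, start with $I=U$ and apply Lemma 7 to the restriction of $x^*$ to $I$. As long as (B) fails, replace $I$ by the drop given by (A). By Lemma 5, we reach (B) within $N$ applications. Running the resulting rules in order gives a single rule. Its vector agrees with $x^*$ outside the final set $I$, and has the same sum as $x^*$ inside it. This proves the proposition.

We can now decide $\mathcal{OC}$. Guess a rule, with a clock enforcing its time bound. It defines a subset of $U$, and hence a $\rho$-bounded set. Compute $|\varphi_1|,\dots,|\varphi_r|$ for this set with a PP oracle, as in Section 2.2, and accept if all the properties hold. An accepting computation exhibits a satisfying set, and by Proposition 1 there is such a computation whenever a satisfying set exists. This proves Theorem 3. $\square$

## 5. Consequences

Our first consequence concerns the proposal from which we started.

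**Corollary 1.** *For every fixed $\rho\ge1$, recognizing inherent conflicts is $\mathrm{coNP}^{\mathrm{PP}}$-complete, already in the class of Theorem 1 and in the class of Theorem 2. Unless the polynomial hierarchy collapses, it cannot be done in polynomial time with an NP oracle, or with any other oracle from that hierarchy.*

*Proof.* Completeness follows from Theorems 1–3. An algorithm of the stated kind would put $\mathrm{NP}^{\mathrm{PP}}$, and therefore all of PH, inside one level of PH. $\square$

Under this assumption, even unit-cost calls to a SAT solver or a pseudo-Boolean solver do not yield a complete polynomial-time conflict test.

The instances of Theorem 1 are simple enough to be instances of problems from other areas.

**Corollary 2.** *The following problems, with numbers written in binary, are $\mathrm{NP}^{\mathrm{PP}}$-complete.*

1. *Given $c\in\mathbb Z^a$, decide whether it is the degree sequence of a hypergraph on $a$ vertices with no repeated edges and no restriction on edge sizes.*
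2. *Given $T$ and $c\in\mathbb Z^a$, decide whether they are the Chow parameters of a Boolean function, that is, the number and the sum of its satisfying assignments.*
3. *Given $T$, $\rho$ and a list of itemsets with rational frequency intervals, decide whether the intervals are met by a database of $T$ transactions in which no transaction occurs more than $\rho$ times. Hardness holds for every fixed $\rho\ge1$ and singleton itemsets.*

*Proof.* The first problem is the class of Theorem 1 with $\rho=1$, where attributes are vertices and items are edges.

For hardness of the other two, add to the reduction the number $T=\rho|\Pi|+2s$, which Lemma 4 computes. A positive instance has a solution of exactly this size by the construction in Lemmas 2 and 3. A negative instance has no solution of any size. In the third problem, each attribute becomes a singleton itemset, and its count is divided by $T$.

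For membership, use the proof of Theorem 3 with a tautology among the formulas, so that the size of the set is also preserved and computed. $\square$

## 6. Related Work

The closest earlier work comes from data mining. Calders (2007) studied whether itemset frequencies can be realized by a database, under restrictions on the number of transactions and of duplicates. For the problem in part 3 of Corollary 2 he proved PP-hardness and membership in PSPACE. The idea that a bound on duplicates turns consistency into model counting is present there. Our results improve both bounds until they meet. We know of no earlier improvement to either.

If descriptions may be repeated without limit, our properties belong to quantifier-free Boolean algebra with Presburger arithmetic. Satisfiability for that logic is in NP (Kuncak & Rinard, 2007), by a theorem of Eisenbrand and Shmonin (2006) which ensures that polynomially many different descriptions suffice. A bound on repetitions destroys this sparsity, and Proposition 1 serves as its replacement. For bounded variables, Eisenbrand and Weismantel (2019) show that an integer solution lies near a vertex of the linear relaxation. Their distance bound is exponential in the number of constraints, so it does not give a short certificate here.

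Deza et al. (2018) proved that recognizing degree sequences of 3-uniform hypergraphs is NP-complete. Lemma 3 uses their method of forcing all edges on one side of a hyperplane. Bach, Eisenbrand and Pinchasi (2023) proved NP-hardness for the non-uniform problem in part 1 of Corollary 2. Gopalan, Nisan and Roughgarden (2015) obtained #P-hardness results for the convex hull of the Chow parameters, which is the fractional version of part 2. Theorem 1 adds a hyperplane on which arbitrary counting systems can be simulated, while all the required counts remain computable in polynomial time.

Several other ingredients are borrowed. Doubling constructions like that of Lemma 1 are common in integer programming (see, e.g., Rohwedder & Węgrzycki, 2025). Making a function self-dual with one extra input, as we do with $g$, is classical in threshold logic (Muroga, 1971). Dissociated sets are a standard tool of additive combinatorics (Tao & Vu, 2006). Reserving a small structure to repair an approximate solution is the absorbing method (Rödl, Ruciński, & Szemerédi, 2006).

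## 7. Conclusion

We have determined the cost of recognizing all inherent conflicts among count properties when each description can occur a bounded number of times. The problem is $\mathrm{coNP}^{\mathrm{PP}}$-complete, and atomic properties with binary constants are already as hard as the full language.

Two features of the problem are essential to this result. One is the bound on repeated descriptions. The other is that the selected set may be exponentially large, since for sets of polynomially bounded size consistency is in NP. The result also leaves room for incomplete off-line tests that find only some conflicts.

One such test is the linear relaxation over the universe $U$. A basic feasible solution has at most as many fractional entries as there are formulas, so rounding it changes each count by at most that number. Our reduction, on the other hand, relies on exact counts to spread the choice made by one item through the whole set. It would be interesting to know how much tolerance in the counts $\mathrm{NP}^{\mathrm{PP}}$-hardness can survive.
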